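\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{dfn}{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\pa}{\partial}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\M}{\mathsf M}
\newcommand{\jet}[1]{[\![#1]\!]}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\title{Explicit Lagrangian Monte Carlo Mixes in $D^{1/4}$ Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Explicit Lagrangian Monte Carlo (e-RMLMC) avoids the implicit equations of Riemannian Manifold Hamiltonian Monte Carlo, at the price of a Jacobian determinant in the acceptance ratio. It is known to satisfy detailed balance, and its integrator is known to converge in each fixed dimension. We strengthen both results without changing the algorithm. Under a self-concordance condition on the metric and the target, the global error and the log acceptance ratio are, with high probability, of order $\eps^2\sqrt D$, where $\eps$ is the step size and $D$ is the dimension. If the target has Poincar\'e constant $C_P$ in the chosen metric, the chain mixes from a warm start in $(1+C_P)D^{1/4}$ integration steps. These bounds hold up to powers of logarithms and of a Gaussian width, which is at most logarithmic in our examples. The exponent $1/4$ is optimal for this algorithm. The target need not be log-concave or a product, and the metric need not be a Hessian. Examples include logistic regression, Gaussian graphical models, polytopes and heavy-tailed distributions.
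\end{abstract}

\section{Introduction}

Hamiltonian Monte Carlo (HMC) \citep{duane87} generates long moves by simulating a mechanical system whose potential energy is the negative log density of the target. Its cost grows slowly with the dimension $D$: order $D^{1/4}$ leapfrog steps suffice for smooth product targets \citep{beskos13}. \citet{chen23} proved the same rate from a warm start for targets that satisfy an isoperimetric inequality and have a bounded Hessian that is Lipschitz in Frobenius norm. Later work supplies the warm start \citep{zhang26} and improves the dependence on the condition number \citep{bourabee26}. All of these results concern a constant mass matrix.

Riemannian Manifold HMC (RMHMC) \citep{girolami11} lets the mass matrix be a metric $G(\theta)$ that varies with position. Its mixing time on polytopes was bounded by \citet{lee18} and \citet{gatmiry23} when the dynamics are solved exactly. \citet{kook23} analyzed implicit, volume-preserving integrators with a Metropolis correction for barrier metrics. On a polytope with $N$ facets, their bound is $\tilde{\mathcal O}(ND^3)$ steps.

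\citet{lan12} rewrote the dynamics in terms of velocity and obtained a fully explicit method, e-RMLMC. They proved that it satisfies detailed balance after a volume correction, and that its global error is $\mathcal O(\eps)$. \citet{brofos22} improved the order to $\mathcal O(\eps^2)$. Neither bound specifies the dependence on $D$. This matters because the volume correction is a product of $D\times D$ determinants, and \citet{brofos22} discuss evidence that the method can degrade in high dimension. Geometric ergodicity has been studied for modified versions of the chain \citep{brofos23}, but we know of no mixing time bound for e-RMLMC itself.

In this paper we show that e-RMLMC attains the $D^{1/4}$ rate of Euclidean HMC for a broad class of position-dependent metrics. For this class, giving up volume preservation costs no power of $D$. The proof never expands the energy error or the determinants. We instead follow the integrator's error in both directions, and use conservation of probability to show that the two contributions must nearly cancel.

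Section \ref{sec:review} recalls the algorithm. Section \ref{sec:error} states our regularity condition and bounds the numerical error and the acceptance ratio. Section \ref{sec:mix} gives the mixing time and a matching lower bound. We apply these results to four models in Section \ref{sec:models} and discuss their limits in Section \ref{sec:disc}. All proofs are in the Appendix.

\section{Explicit Riemannian Manifold Lagrangian Monte Carlo}\label{sec:review}

Let $\pi\propto e^{-U}$ be a probability density on an open set $\Theta\subset\R^D$, and let $G(\theta)$ be positive definite. We assume that $U$ and $G$ are $C^4$, and write $\pa^k f[u_1,\dots,u_k]$ for directional derivatives. Put $\phi=U+\frac12\log\det G$ and
\[
\tilde\Gamma(u,w,y)=\tfrac12\big\{\pa G[u](w,y)+\pa G[w](u,y)-\pa G[y](u,w)\big\}.
\]
For a state $z=(\theta,v)$, define matrices $\tilde\Omega$ and $\Omega$ by $y\tp\tilde\Omega w=\tilde\Gamma(v,w,y)$ and $\Omega=G^{-1}\tilde\Omega$. The Lagrangian dynamics are
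\begin{equation}\label{dyn}
\dot\theta=v,\qquad \dot v=a(z):=-\Omega(z)v-G^{-1}\nabla\phi .
\end{equation}
This is the Hamiltonian system of RMHMC in the variable $v=G^{-1}p$. Wherever it is defined, its flow $\Phi_t$ therefore preserves the probability measure
\[
\mu(dz)\propto e^{-{\bf E}(z)}dz,\qquad {\bf E}=U-\tfrac12\log\det G+\tfrac12v\tp Gv .
\]
Under $\mu$ we have $\theta\sim\pi$ and $v\mid\theta\sim\mathcal N(0,G(\theta)^{-1})$.

One step $\Psi(\theta,v)=(\theta',v')$ of the integrator of \citet{lan12} is
\begin{equation}\label{scheme}
\begin{aligned}
w&=[I+\tfrac\eps2\Omega(\theta,v)]^{-1}[v-\tfrac\eps2G(\theta)^{-1}\nabla\phi(\theta)],\\
\theta'&=\theta+\eps w,\\
v'&=[I+\tfrac\eps2\Omega(\theta',w)]^{-1}[w-\tfrac\eps2G(\theta')^{-1}\nabla\phi(\theta')].
\end{aligned}
\end{equation}
They show that this map is time-reversible and that
\begin{equation}\label{jac}
\det\pa\Psi=\frac{\det(I-\frac\eps2\Omega(\theta,w))\,\det(I-\frac\eps2\Omega(\theta',v'))}{\det(I+\frac\eps2\Omega(\theta,v))\,\det(I+\frac\eps2\Omega(\theta',w))}.
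\end{equation}
We call the step \emph{defined} if $\theta'\in\Theta$ and these four matrices are invertible. In that case the reversed step is also defined.

An iteration of e-RMLMC draws $v\sim\mathcal N(0,G(\theta)^{-1})$ and computes $z^{(n)}=\Psi^n(\theta,v)$ for $n\le L$. It accepts $\theta^{(L)}$ with probability $\min\{1,e^{-\Delta_L}\}$, where
\[
\Delta_L={\bf E}(z^{(L)})-{\bf E}(z^{(0)})-\log|\det\pa\Psi^L(z^{(0)})| .
\]
If some step is undefined, the proposal is rejected. By Proposition 1 of \citet{lan12}, the resulting kernel $P$ on $\Theta$ is reversible with respect to $\pi$.

\section{Moving from Fixed to High Dimension}\label{sec:error}

Write $|u|_\theta=(u\tp G(\theta)u)^{1/2}$, and $|e|^2=|e_\theta|^2+|e_v|^2$ for a displacement $e=(e_\theta,e_v)$ of the state. Lengths of covectors, operator norms $\|\cdot\|_\op$, Frobenius norms $\|\cdot\|_F$ and distances all refer to this metric.

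A typical velocity has length $\sqrt D$, so a bound on the variation of $G$ in terms of $|\cdot|$ alone would force very small steps. We use a second seminorm, in which typical velocities are short. The maximum coordinate of a vector and the operator norm of a matrix are the examples to keep in mind.

\begin{dfn}[Regular model]\label{def:reg}
Let $W\ge1$ and $0<s<1$. The pair $(U,G)$ is \emph{$(W,s)$-regular} if there are seminorms $\|\cdot\|_\theta$, $\theta\in\Theta$, and a set $\Theta_0$ with $\pi(\Theta_0)\ge1-s/(20D)$, such that the following hold at every $\theta$ within Riemannian distance $1$ of $\Theta_0$.
\begin{itemize}
\item[(a)] $\|u\|_\theta\le|u|_\theta$ for all $u$, and $\E\|g\|_\theta^2\le W^2$ for $g\sim\mathcal N(0,G(\theta)^{-1})$.
\item[(b)] If $\|u\|_\theta\le\frac12$, then $\theta+u\in\Theta$, and both $|\cdot|$ and $\|\cdot\|$ change by a factor of at most $\exp\|u\|_\theta$ between $\theta$ and $\theta+u$.
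\item[(c)] Let $\mathcal T$ be one of the tensors $\pa^kG$ $(1\le k\le4)$ or $\pa^kU$ $(2\le k\le4)$, with its $m$ arguments in any order. Then
\begin{align}
|\mathcal T(u_1,\dots,u_m)|&\le|u_1|\,|u_2|\,\|u_3\|\cdots\|u_m\|,\label{mixed}\\
\|\mathcal T(\cdot,\cdot,u_3,\dots,u_m)\|_F&\le|u_3|\,\|u_4\|\cdots\|u_m\|\qquad(m\ge3).\label{frob}
\end{align}
\end{itemize}
\end{dfn}

Condition \eqref{frob} extends the strong self-concordance of \citet{laddha20}. The use of a second norm follows the infinity-norm self-concordance of \citet{gatmiry23}.

The definition is affine invariant, and its unit constants are only a normalization. Suppose that (b) holds with $R\|u\|$ in place of $\|u\|$, and that (c) holds with a factor $R^k$. Then $(U,R^2G)$ is regular with seminorm $R\|\cdot\|$ and the same $W$. Moreover, replacing $(G,\eps)$ by $(R^2G,R\eps)$ leaves $P$ unchanged. Taking $\Theta_0$ compact, we see that every $C^4$ model is regular after such a rescaling. What matters is the size of $R$ and $W$.

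From here on, $C$ and $c$ denote positive universal constants that may change from line to line, and
\[
\Lambda=2+W+\log(D/s).
\]

\begin{thm}[Numerical error and acceptance]\label{thm:error}
There are universal constants $C_0\ge C_1$ and $C$ with the following property. Let $(U,G)$ be $(W,s)$-regular, let $0<\eps\le\Lambda^{-C_0}D^{-1/4}$, and let $z^{(0)}\sim\mu$. Write $T=L\eps$.
\begin{itemize}
\item[(i)] If $T\le\Lambda^{-C_1}$, then with probability at least $1-Ls$ the exact and numerical trajectories are defined and
\[
\max_{n\le L}|z^{(n)}-\Phi_{n\eps}(z^{(0)})|\le\Lambda^C\,T\eps^2\sqrt D ,
\]
where the norm is taken at the exact solution.
\item[(ii)] For every $L$ with $\Lambda^CT\eps^2\sqrt D\le1$, with probability at least $1-Ls$ all $L$ steps are defined and
\[
|\Delta_L|\le\Lambda^C\,T\eps^2\sqrt D .
\]
\end{itemize}
\end{thm}

Part (ii) does not follow from part (i). The gradient of ${\bf E}$ has length of order $\sqrt D$, so (i) bounds the energy error only by $\eps^2D$. That bound would require $\eps\approx D^{-1/2}$.

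To recover the missing factor $\sqrt D$, we embed the integrator in the family $\Phi_\eps+\lambda(\Psi-\Phi_\eps)$. An injective map cannot create probability, so its log acceptance ratio is rarely large and positive. Applying this at a large positive and a large negative value of $\lambda$ bounds the slope at $\lambda=0$. The one-sided bound is the familiar consequence of the identity $\E e^{-\Delta}=1$ \citep{creutz88}, and its use for translations underlies the known concentration of the score \citep{negrea22}. To pass from one step to $L$ steps, we use the approximate invariance of $\mu$ along the numerical trajectory, an idea due to \citet{chen23}. See Appendices \ref{app:typical}--\ref{app:accept}.

\section{Mixing Time of e-RMLMC}\label{sec:mix}

We say that $\pi$ has Poincar\'e constant $C_P$ in the metric $G$ if, for all bounded, locally Lipschitz $f$,
\begin{equation}\label{poincare}
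\Var_\pi f\le C_P\int\nabla f\tp G^{-1}\nabla f\,d\pi .
\end{equation}
Replacing $G$ by $R^2G$ multiplies $C_P$ by $R^2$. A law $\pi_0$ is \emph{$M$-warm} if $d\pi_0/d\pi\le M$. We measure error by $\chi^2(\pi_0\,\|\,\pi)=\Var_\pi(d\pi_0/d\pi)$, which dominates the squared total variation distance.

\begin{thm}[Mixing time]\label{thm:mix}
Let $(U,G)$ be $(W,s)$-regular and satisfy \eqref{poincare}. Run e-RMLMC with $\eps=\Lambda^{-C_0}D^{-1/4}$ and $L=\lfloor\Lambda^{-C_1}/\eps\rfloor$. Then, for every $M$-warm $\pi_0$ and every $n\ge0$,
\[
\chi^2(\pi_0P^n\,\|\,\pi)\le Me^{-n/K}+KD^{1/4}M^2s,\qquad K=\Lambda^C(1+C_P).
\]
In particular, suppose that Definition \ref{def:reg} holds with $\Theta_0=\Theta$, so that $s$ can be chosen freely. Then $\chi^2\le\delta<1$ is reached after at most
\begin{equation}\label{cost}
(1+C_P)\,D^{1/4}\Big(W+\log\frac{2DM(1+C_P)}{\delta}\Big)^C
\end{equation}
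integration steps in total.
\end{thm}

The chain does not have to be made lazy. The proof, in Appendix \ref{app:mix}, varies the initial position and adjusts the initial velocity so that the proposal stays fixed, as \citet{lee18} do for the exact flow. We combine this with Gaussian integration by parts in the manner of \citet{bismut84}. Only Frobenius norms then appear, which allows trajectories of length $\Lambda^{-C_1}$. The outcome is a weak Poincar\'e inequality for the chain; see \citet{andrieu22} for this notion and \citet{direct27} for related transfers from diffusions to Markov chains.

No tuning of e-RMLMC improves the power of $D$ in \eqref{cost}. The obstruction is the known one for leapfrog HMC on Gaussian targets \citep{beskos13,lee21}. For completeness, we record it in the form needed here.

\begin{prop}[The exponent is optimal]\label{prop:lower}
Let $\pi=\mathcal N(0,I_D)$ and $G=I$, so that $W=C_P=1$. For every $\eps>0$ and $L\ge1$ there is a $2$-warm $\pi_0$ such that $\chi^2(\pi_0P^n\,\|\,\pi)\le c$ implies $nL\ge cD^{1/4}$.
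\end{prop}

\section{Results for Specific Models}\label{sec:models}

Each of the following models is regular with $\Theta_0=\Theta$ after rescaling. We verify this, and bound $C_P$, in Appendix \ref{app:models}. The step counts come from \eqref{cost}, and $\tilde{\mathcal O}$ hides powers of logarithms of $D$, $M$, $1/\delta$ and the model parameters $N$ and $\tau$.

\subsection{Logistic Regression Models}
Consider covariates $x_1,\dots,x_N$ and a prior $\mathcal N(0,\Sigma)$. Let $G=\nabla^2U$, which is the Fisher information plus the prior precision. Put $\tau^2=\max\{1,\max_ix_i\tp\Sigma x_i\}$. Then e-RMLMC mixes in $\tilde{\mathcal O}(\tau^2D^{1/4})$ steps, whatever the responses and the conditioning of the design.

\subsection{Gaussian Graphical Models}
Let $Q(\theta)$ be a linear parametrization of the symmetric $p\times p$ matrices with a prescribed pattern of off-diagonal zeros. On $\{Q\succ0\}$ take the $G$-Wishart density $\pi\propto(\det Q)^{\nu/2}e^{-\tr(QS)/2}$, where $S\succ0$ and $\nu\ge p\ge2$. With the Fisher metric $G=\nabla^2U$, e-RMLMC mixes in $\tilde{\mathcal O}(D^{1/4})$ steps, uniformly over the graph, $S$ and $\nu$.

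\subsection{Distributions on Polytopes}
Let $\Theta$ be a bounded polytope on which $N$ affine functions $l_i(\theta)=l_i(0)-x_i\tp\theta$ are positive. Let $U$ be linear and $G=\sum_ix_ix_i\tp/l_i^2$. Then e-RMLMC mixes in $\tilde{\mathcal O}(ND^{1/4})$ steps. For the same target and metric, \citet{kook23} obtain $\tilde{\mathcal O}(ND^3)$ steps of the generalized leapfrog method. For the uniform target, \citet{lee18} obtain $\tilde{\mathcal O}(ND^{2/3})$ iterations of the exact flow. Other metrics and samplers are available for polytopes \citep{gatmiry23,gu26}, and we do not claim the best bound among all of them.

\subsection{Heavy-Tailed Distributions}
Let $\pi$ be a product of $D$ standard Cauchy laws, and let $G$ be diagonal with entries $(1+\theta_i^2)^{-1}$. This target has no Euclidean Poincar\'e inequality, yet e-RMLMC mixes in $\tilde{\mathcal O}(D^{1/4})$ steps.

\section{Conclusions and Discussion}\label{sec:disc}

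We have turned the consistency and detailed balance results of \citet{lan12} into dimension-explicit bounds on the error, the acceptance ratio and the mixing time of their explicit sampler. The power of $D$ in the mixing time cannot be improved.

The results have several limits. They count integration steps, and a step with a dense metric still needs $\mathcal O(D^3)$ linear algebra. They require a warm start. The powers of $\Lambda$ are not optimized, so our parameter choices describe scaling and are not tuning rules. Finally, for $G=I$ our assumptions ask for more smoothness than those of \citet{chen23}. It would be interesting to know whether the dynamics can produce their own warm start at the same cost, and whether longer, randomized trajectories can replace $C_P$ by $\sqrt{C_P}$ under a curvature condition.

\newpage
\begin{center}
{\Large\bf Appendix: Derivations and Proofs}
\end{center}
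\appendix

We write $X\lesssim Y$ for $X\le\Lambda^CY$. Since $\Lambda\ge2$, this absorbs universal constants. Put
\[
\gamma=\eps+\eps^2\sqrt D,\qquad \eta=\eps^3\sqrt D,\qquad\text{so that}\quad \eta\le\gamma\le2\Lambda^{-C_0}.
\]
Until $C_0$ and $C_1$ are fixed in Appendix \ref{app:mix}, the exponents hidden in $\lesssim$ do not depend on them. A quantity that is $\lesssim\gamma$, or $\lesssim T$ when $T\le\Lambda^{-C_1}$, can thus be made smaller than any fixed negative power of $\Lambda$. We do this finitely many times.

Computations at a single point use linear coordinates in which $G=I$ at that point, and $g$ denotes a standard Gaussian vector in these coordinates. On a region $\{\theta+u:\|u\|_\theta\le\frac12\}$ we may \emph{freeze} the norms at $\theta$. By (b), this changes our bounds only by constant factors. For a vector-valued map $y$ we use the pointwise quantities
\[
|y|_1=|y|+\|\pa y\|_F,\qquad \jet y=\|\pa y\|_\op+\sup_{|e|\le1}\|\pa^2y[e,\cdot]\|_F .
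\]

\section{Derivatives of the Log Determinant}

If $\|J\|_\op\le1$, then $g$ has the law of $Jg$ plus an independent centered Gaussian vector. Jensen's inequality therefore gives, for every square matrix $J$ and $p\ge1$,
\begin{equation}\label{contract}
\E\|Jg\|^p\le\|J\|_\op^p\,\E\|g\|^p .
\end{equation}

\begin{lem}\label{lem:logdet}
Wherever (a) and (c) hold, the derivatives of $\log\det G$ and of $\phi$ of orders $2,3,4$ satisfy \eqref{mixed}, and those of order $3$ satisfy \eqref{frob}, up to a factor $CW^2$.
\end{lem}

\begin{proof}
For a set $\alpha$ of indices, let $\M_\alpha=\pa^{|\alpha|}G[(u_i)_{i\in\alpha}]$. The derivative $\pa^k\log\det G[u_1,\dots,u_k]$ is a signed sum of boundedly many traces $\tr(\M_{\alpha_1}\cdots\M_{\alpha_j})$, where the blocks $\alpha_i$ partition $\{1,\dots,k\}$. By \eqref{mixed}, $\|\M_\alpha\|_\op\le\prod_{i\in\alpha}\|u_i\|$. By \eqref{frob}, the same product bounds $\|\M_\alpha\|_F$ once any one factor is replaced by $|u_i|$.

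If $1$ and $2$ lie in different blocks, we use the Frobenius norm for those two blocks and the operator norm for the rest. If they lie in the same block $\alpha$, the trace equals $\E\,g\tp\M_\alpha Jg$, where $J$ is the product of the other blocks in cyclic order. We then apply \eqref{mixed}, measuring $g$ and $Jg$ in $\|\cdot\|$, followed by \eqref{contract}. This proves the first claim.

For the second claim, fix $u$ and let $\M=\pa G[u]$, $J_0=\pa G[\cdot]g$ and $J_1=\pa^2G[u,\cdot]g$. Then
\[
\|\M\|_F\le|u|,\qquad|\M g|\le|u|\|g\|,\qquad\|J_0\|_\op\le\|g\|,\qquad\|J_1\|_F\le|u|\|g\|.
\]
Up to transposition, each trace in $\pa^3\log\det G[u,\cdot,\cdot]$ is the expectation of one of the forms
\[
\pa^3G[u,\cdot,\cdot](g,g),\qquad\pa^2G[\cdot,\cdot](g,\M g),\qquad J_1\tp J_0,\qquad J_0\tp\M J_0 .
\]
Each of these has Frobenius norm at most $|u|\|g\|^2$.
\end{proof}

Differentiating $Ga=-\tilde\Gamma(v,v,\cdot)-\nabla\phi$ gives
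\begin{equation}\label{da}
G\,\pa a[e]=-\pa G[e_\theta]a-\pa\tilde\Gamma[e_\theta](v,v,\cdot)-2\tilde\Gamma(e_v,v,\cdot)-\pa^2\phi[e_\theta,\cdot],
\end{equation}
and hence
\begin{equation}\label{dabound}
\|\pa a\|_\op\lesssim1+\|a\|+\|v\|^2 .
\end{equation}

\section{Typical Velocities and Accelerations}\label{app:typical}

The next lemma is used both here and for the acceptance ratio.

\begin{lem}[Two-sided change of variables]\label{lem:two}
Let $\nu\propto e^{-V}$ be a probability measure on an open set, and let $\mathcal A$ be a measurable subset. For $|\lambda|\le\ell$, let $F_\lambda$ be locally Lipschitz near $\mathcal A$ and map $\mathcal A$ injectively into the open set. Put
\[
\delta_\lambda=V\circ F_\lambda-V-\log|\det\pa F_\lambda| .
\]
Suppose that, almost everywhere on $\mathcal A$, $\delta_\lambda$ is $C^2$ in $\lambda$, with $\delta_0=0$ and $|\delta_\lambda''|\le\kappa/\ell^2$. Then, for each $\beta>0$, outside a subset of $\mathcal A$ of measure at most $2e^{-\beta}$,
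\[
|\delta_0'|\le(\beta+\kappa/2)/\ell\qquad\text{and}\qquad|\delta_\lambda|\le(\beta+\kappa)|\lambda|/\ell .
\]
\end{lem}

\begin{proof}
A change of variables gives $\int_{\mathcal A}e^{-\delta_\lambda}d\nu=\nu(F_\lambda\mathcal A)\le1$. By Markov's inequality, both $\delta_\ell$ and $\delta_{-\ell}$ are at least $-\beta$ outside a set of measure $2e^{-\beta}$. Taylor's formula gives $\delta_{\pm\ell}\le\pm\ell\delta_0'+\kappa/2$, which proves the first bound. A second use of Taylor's formula proves the other.
\end{proof}

For a constant $B\ge1$, define the size of a state by
\[
\rho(z)=\max\Big\{\frac{\|v\|}B,\ \frac{\|a\|}B,\ \frac{|v|}{B\sqrt D},\ \frac{|a|}{B\sqrt D},\ 10\dist(\theta,\Theta_0)\Big\}.
\]

\begin{lem}\label{lem:typical}
We can choose $B\lesssim1$ so that $\mu(\rho>1)\le s/(10D)$.
\end{lem}

\begin{proof}
Call a bound \emph{likely} if the event that $\theta\in\Theta_0$ and the bound fails has probability at most $s/(100D)$. Let $\bar a(\theta)=\E[a\mid\theta]$. By (c), $|a|\le\frac32\|v\||v|+|\nabla U|+\frac12\sqrt D$. It is therefore enough to prove the five likely bounds
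\[
\|v\|,\ \|a-\bar a\|,\ \|\bar a\|\lesssim1,\qquad|v|,\ |\nabla U|\lesssim\sqrt D .
\]

\emph{Step 1: Gaussian fluctuations.} Let $q(\theta,\cdot)$ be the density of $\mathcal N(0,G(\theta)^{-1})$, and let $\sigma=\nabla_\theta\log q$. Thus $\sigma\cdot e=\frac12\{\tr\pa G[e]-\pa G[e](v,v)\}$. Since $\Var(g\tp\M g)\le2\|\M\|_F^2$, condition \eqref{frob} shows that, given $\theta$,
\begin{equation}\label{cov}
\E\sigma=0,\qquad\operatorname{Cov}(\sigma)\preceq I,\qquad\operatorname{Cov}(a)\preceq CI .
\end{equation}
By Gaussian concentration, the $L^p$ norms of $\|g\|$ and $|g|$ are at most $W+C\sqrt p$ and $\sqrt D+C\sqrt p$. The Maurey--Pisier inequality \citep{pisier86} implies that
\[
\E\|F(g)-\E F(g)\|^p\le2^p\,\E\|\pa F(g)g'\|^p\qquad(p\ge1)
\]
for every polynomial map $F$ and every seminorm, where $g'$ is an independent copy of $g$. As functions of the velocity, both $F=a$ and $F=\sigma$ satisfy $\|\pa F(g)\|_\op\le3\|g\|$. By \eqref{contract}, the conditional $L^p$ norms of $\|a-\bar a\|$ and $\|\sigma\|$ are then at most $C(W+\sqrt p)^2$. Markov's inequality with $p=C\Lambda$ gives the likely bounds on $\|v\|$, $|v|$ and $\|a-\bar a\|$.

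\emph{Step 2: Divergences.} Let $\mathcal A\subset\Theta_0$ and $1\lesssim r\le\frac13$. Suppose that a vector field $X$ is Lipschitz, with $|X|_1\lesssim1$ almost everywhere, on the ball of radius $r$ about each point of $\mathcal A$. We claim that
\begin{equation}\label{div}
\pi\{\theta\in\mathcal A:|\tr\pa X-\nabla U\cdot X|>\Lambda^C\beta\}\le2e^{-\beta}\qquad(\beta\ge1).
\end{equation}
Take $F_\lambda=\id+\lambda X$, and choose $1\lesssim\ell\le1$ so that $\ell|X|_1\le r/10$ on these balls in the frozen norms. If two points of $\mathcal A$ have the same image, their norms agree within a factor $2$ by (b), so one lies in the ball about the other. On that ball $\lambda X$ is a contraction, so the points coincide. Moreover,
\[
\delta_0'=\nabla U\cdot X-\tr\pa X,\qquad
\delta_\lambda''=(\pa^2U\circ F_\lambda)[X,X]+\tr\big([(I+\lambda\pa X)^{-1}\pa X]^2\big).
\]
Thus $|\delta''_\lambda|\lesssim1$, and Lemma \ref{lem:two} proves \eqref{div}.

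\emph{Step 3: The length of $\nabla U$.} Take $\mathcal A=\Theta_0\cap\{|\nabla U|\ge10\sqrt D\}$, $r=\frac13$ and $X=G^{-1}\nabla U/|\nabla U|$. As $\|\pa^2U\|_\op\le1$, we have $|\nabla U|\ge\sqrt D\ge\|\pa^2U\|_F$ on the balls. With \eqref{frob}, this gives $|X|_1\le C$ and $|\tr\pa X|\le C\sqrt D$. Since $\nabla U\cdot X=|\nabla U|$, the likely bound follows from \eqref{div} with $\beta=C\Lambda$.

\emph{Step 4: The seminorm of $\bar a$.} We have $\pa\bar a=\E[\pa_\theta a+(a-\bar a)\sigma\tp\mid\theta]$. So $\|\pa\bar a\|_\op\lesssim1+\|\bar a\|$, by \eqref{dabound}, \eqref{cov} and Step 1. For $t\ge1$, let
\[
\mathcal A_t=\Theta_0\cap\{t\le\|\bar a\|\le2t\},\qquad u(\theta)=2W\bar a(\theta)/t .
\]
By (a) and (b), the local Lipschitz constant of $\|\bar a\|$ is $\lesssim1+\|\bar a\|$. Hence there is $r\gtrsim1$, independent of $t$, such that $\|\bar a\|\le3t$ on the ball of radius $r$ about each point of $\mathcal A_t$. On these balls, $\|u\|+\|\pa u\|_\op\lesssim1$.

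We test $\bar a$ against the gradient of a smoothed seminorm:
\[
\psi(\theta)=\nabla_u\int\|y\|_\theta\,q(\theta,y-u)\,dy\,\Big|_{u=u(\theta)},\qquad X=G^{-1}\psi .
\]
Let $\mathsf n$ be the gradient of $y\mapsto\|y\|_\theta$, and $\mathsf m$ the gradient of $\theta\mapsto\|y\|_\theta$, both evaluated at $y=u+g$. They exist almost everywhere, with $|\mathsf n\cdot e|\le\|e\|$ and, by (b), $|\mathsf m\cdot e|\le\|e\|\|u+g\|$. In particular, $\psi=\E\mathsf n$ has length at most $1$.

In the integral defining $\psi$, the gradient falls on the smooth kernel $q$. So $\psi$ is locally Lipschitz, and for almost every $\theta$ it may be differentiated under the integral. It depends on $\theta$ through $u$, through the seminorm and through $q$, which gives
\[
\pa\psi=H\,\pa u+\E[g\,\mathsf m\tp]+\E[\mathsf n\,\sigma\tp],\qquad H=\nabla_u^2\,\E\|u+g\|=\E[\mathsf n\,g\tp].
\]
We bound the Frobenius norm and the absolute value of the trace of each term.
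\begin{itemize}
\item By convexity $H\succeq0$, and $\tr H\le\E\|g\|\le W$. Both quantities for the first term are at most $W\|\pa u\|_\op$.
\item By Bessel's inequality, the second term has squared Frobenius norm at most $\E|\mathsf m|^2\le\E\|u+g\|^2$. Its trace is bounded by $\E\|g\|\|u+g\|$.
\item By \eqref{cov}, the third term has squared Frobenius norm at most $\E|\mathsf n|^2\le1$. Its trace is bounded by $\E\|\sigma\|\lesssim1$.
\end{itemize}
Thus $\|\pa\psi\|_F+|\tr\pa\psi|\lesssim1$, and $|X|_1\lesssim1$ by \eqref{frob}.

The definitions of $\tilde\Gamma$ and $\phi$ give $\psi\cdot\bar a=-\sum_j\pa G[e_j](e_j,X)-\nabla U\cdot X$ for an orthonormal basis $(e_j)$. Therefore
\[
\tr\pa X-\nabla U\cdot X=\psi\cdot\bar a+\tr\pa\psi .
\]
On $\mathcal A_t$, convexity gives $\psi\cdot u\ge\E\|u+g\|-\E\|g\|\ge\|u\|-W\ge W$, so $\psi\cdot\bar a\ge t/2$. Now \eqref{div} yields $\pi(\mathcal A_t)\le2\exp(-t/\Lambda^C)$ for all $t\ge\Lambda^C$. Summing over $t=2^kt_0$, where $t_0$ is a large enough power of $\Lambda$, gives the last likely bound.
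\end{proof}

\section{Convergence of the Numerical Solution}\label{app:conv}

Define
\[
b_\pm=(I\pm\tfrac\eps2\Omega)^{-1}a,\qquad S_\pm(z)=(\theta,\,v\pm\tfrac\eps2b_\pm),\qquad A(\theta,w)=(\theta+\eps w,\,w).
\]
Because $\Omega(\theta,v)w=\Omega(\theta,w)v$, the scheme \eqref{scheme} can be written as
\begin{equation}\label{fact}
(\theta,w)=S_+(z),\qquad S_-(\Psi z)=AS_+(z).
\end{equation}
We will also use the identities
\begin{equation}\label{resolvent}
b_\pm=a\mp\tfrac\eps2\Omega b_\pm=a\mp\tfrac\eps2\Omega a+\tfrac{\eps^2}4\Omega^2b_\pm .
\end{equation}
A dot denotes the derivative of a function of $z$ along \eqref{dyn}.

\subsection{Bounds at Typical States}

\begin{lem}\label{lem:deriv}
At every state with $\rho\le4$, the following hold.
\begin{itemize}
\item[(1)] $\jet a\lesssim1$, and the local Lipschitz constant of $\rho$ is $\lesssim1$.
\item[(2)] $|y|_1+\jet y\lesssim\sqrt D$ for $y=\Omega a$ and for $y=\Omega^jb_\pm$, $j=0,1,2$.
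\item[(3)] $|y|_1\lesssim\sqrt D$ for $y=\dot a$, $\ddot a$ and $(\Omega a)^{\textstyle\cdot}$.
\item[(4)] $\jet{S_\pm-\id}\lesssim\gamma$, $\ \jet{S_+-S_-}\lesssim\eps$, and $\|v+\frac\eps2b_+\|\lesssim1$.
\end{itemize}
\end{lem}

\begin{proof}
(1) The bound on $\pa a$ is \eqref{dabound}. With (a) and (b), it gives the Lipschitz bound for $\rho$. Differentiating \eqref{da} in a direction $e'$, we get
\begin{align*}
-G\,\pa^2a[e,e']={}&\pa G[e'_\theta]\pa a[e]+\pa G[e_\theta]\pa a[e']+\pa^2G[e_\theta,e'_\theta]a+\pa^2\tilde\Gamma[e_\theta,e'_\theta](v,v,\cdot)\\
&+2\pa\tilde\Gamma[e_\theta](e'_v,v,\cdot)+2\pa\tilde\Gamma[e'_\theta](e_v,v,\cdot)+2\tilde\Gamma(e_v,e'_v,\cdot)+\pa^3\phi[e_\theta,e'_\theta,\cdot].
\end{align*}
As a linear map of $e'$, each term has Frobenius norm $\lesssim|e|$. This follows from \eqref{frob} and Lemma \ref{lem:logdet}, with $v$ and $a$ measured in $\|\cdot\|$. We also note that $|v|_1+|a|_1\lesssim\sqrt D$.

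(2) Let $\M$ be $G$, $\tilde\Omega$ or $G\pm\frac\eps2\tilde\Omega$. From (c), $\|v\|\lesssim1$ and $\|\cdot\|\le|\cdot|$, we obtain
\[
\|\M\|_\op\lesssim1,\quad\|\pa\M[e]\|_F\lesssim|e|,\quad\|\pa\M[\cdot]x\|_F\lesssim|x|,\quad\|\pa^2\M[e,\cdot]x\|_F\lesssim|e||x| .
\]
The product rule reads
\begin{align*}
\pa(\M y)&=\M\,\pa y+\pa\M[\cdot]y,\\
\pa^2(\M y)[e,\cdot]&=\M\,\pa^2y[e,\cdot]+\pa\M[e]\,\pa y+\pa\M[\cdot]\,\pa y[e]+\pa^2\M[e,\cdot]y .
\end{align*}
So multiplication by $\M$ increases each of $|y|_1$ and $|y|_1+\jet y$ by a factor $\lesssim1$. For $\M=G$ and $\M=G\pm\frac\eps2\tilde\Omega$ we have $\|\M^{-1}\|_\op\le2$. Solving the same identities for $\pa y$ and $\pa^2y$ then shows that multiplication by $\M^{-1}$ has the same property. Since $\Omega=G^{-1}\tilde\Omega$ and $b_\pm=(G\pm\frac\eps2\tilde\Omega)^{-1}Ga$, the claim follows from (1).

(3) Differentiation along the flow gives
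\begin{align*}
-G\dot a={}&\pa G[v]a+\pa\tilde\Gamma[v](v,v,\cdot)+2\tilde\Gamma(a,v,\cdot)+\pa^2\phi[v,\cdot],\\
-G\ddot a={}&2\pa G[v]\dot a+\pa^2G[v,v]a+\pa G[a]a+\pa^2\tilde\Gamma[v,v](v,v,\cdot)+\pa\tilde\Gamma[a](v,v,\cdot)\\
&+4\pa\tilde\Gamma[v](a,v,\cdot)+2\tilde\Gamma(\dot a,v,\cdot)+2\tilde\Gamma(a,a,\cdot)+\pa^2\phi[a,\cdot]+\pa^3\phi[v,v,\cdot],\\
G(\Omega a)^{\textstyle\cdot}={}&-\pa G[v]\Omega a+\pa\tilde\Gamma[v](v,a,\cdot)+\tilde\Gamma(a,a,\cdot)+\tilde\Gamma(v,\dot a,\cdot).
\end{align*}
We treat these in order. After its arguments are permuted, each term has the form $\mathcal T(y_1,y_2,\dots,\cdot)$, where $|y_1|_1\lesssim\sqrt D$ is already known and every other $y_j$ is $v$ or $a$. Its length is $\lesssim|y_1|$ by \eqref{mixed}. Its Jacobian has three kinds of terms.
\begin{itemize}
\item If the derivative falls on $y_1$, the Frobenius norm is $\lesssim\|\pa y_1\|_F$ by \eqref{mixed}.
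\item If it falls on another $y_j$, the Frobenius norm is $\lesssim|y_1|\|\pa y_j\|_\op$ by \eqref{frob}.
\item If it falls on $\mathcal T$, the Frobenius norm is $\lesssim|y_1|$ by \eqref{frob}. The one exception is $\pa^4\phi[\cdot,v,v,\cdot]$, which has operator norm $\lesssim1$ and hence Frobenius norm $\lesssim\sqrt D$.
\end{itemize}
Multiplying by $G^{-1}$ as in (2) proves the claim.

(4) By \eqref{resolvent}, $\frac\eps2b_\pm=\frac\eps2a\mp\frac{\eps^2}4\Omega b_\pm$ and $\frac\eps2(b_++b_-)=\eps a+\frac{\eps^3}8\Omega^2(b_++b_-)$. Now apply (1), (2) and $\eps^2\sqrt D\le1$.
\end{proof}

\subsection{Local and Global Error}

Call $z$ \emph{tame} if its exact trajectory exists on $[0,\eps]$ and has $\rho\le2$ there. Then
\begin{equation}\label{tame}
\mu(z\text{ is not tame})\le s/10 .
\end{equation}
Indeed, while $\rho\le2$ the trajectory has speed $\lesssim\sqrt D$. A trajectory that has $\rho\le1$ at time $j\eps/D$ therefore moves a distance $\lesssim\eps$ before time $(j+1)\eps/D$. By Lemma \ref{lem:deriv}(1), it exists and has $\rho\le2$ until then. So a state that is not tame reaches $\{\rho>1\}$ at one of the times $j\eps/D$, $0\le j<D$. As the flow preserves $\mu$, Lemma \ref{lem:typical} gives \eqref{tame}.

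Write $\Phi=\Phi_\eps$ and $h=\Psi-\Phi$.

\begin{prop}[Local error]\label{prop:local}
There is $r$ with $1\lesssim r\le\frac1{20}$ such that, for every tame $z_0$ and with norms frozen at $z_0$, the following hold. Within distance $4r$ of the trajectory of $z_0$ we have $\rho\le3$. On the ball of radius $r$ about $z_0$, both $\Phi$ and $\Psi$ are defined, and
\[
\|\pa\Phi-I\|_\op\lesssim\eps,\qquad|h|+\|\pa h\|_F\lesssim\eta .
\]
\end{prop}

\begin{proof}
Along the trajectory of $z_0$ the position moves by $\lesssim\eps$ in the seminorm, so the norms may be frozen. Lemma \ref{lem:deriv}(1) gives $r\gtrsim1$ with $\rho\le3$ within distance $4r$ of the trajectory. There the vector field $(v,a)$ has derivative $\lesssim1$. By Gronwall's inequality, trajectories from the ball stay within $2r$ of that of $z_0$, and $\|\pa\Phi_t-I\|_\op\lesssim\eps$ for $t\le\eps$.

Consider the defect $d=AS_+-S_-\circ\Phi$ of the exact solution in \eqref{fact}. By \eqref{resolvent}, Taylor's formula and the error formula for the trapezoidal rule, its two components are
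\begin{align*}
d_\theta={}&-\int_0^\eps\frac{(\eps-t)^2}2\,\dot a\circ\Phi_t\,dt-\frac{\eps^3}4\Omega b_+,\\
d_v={}&\int_0^\eps\frac{t(\eps-t)}2\,\ddot a\circ\Phi_t\,dt+\frac{\eps^2}4\int_0^\eps(\Omega a)^{\textstyle\cdot}\circ\Phi_t\,dt+\frac{\eps^3}8\big\{\Omega^2b_++(\Omega^2b_-)\circ\Phi\big\}.
\end{align*}
Lemma \ref{lem:deriv}(2,3) gives $|d|_1\lesssim\eta$.

On the ball of radius $r$ about $\Phi z$ we have $\|\pa S_--I\|_\op\le\frac12$. The contraction principle gives $z'$ with $S_-(z')=AS_+(z)$ and $|z'-\Phi z|\le2|d|$. The velocities $v$, $w$ and $v'$ all have seminorm $\lesssim1$, so the four matrices in \eqref{jac} are invertible. Thus the step is defined, $z'=\Psi z$, and $|h|\lesssim\eta$.

Finally, differentiating $S_-\circ\Psi-S_-\circ\Phi=d$ gives
\[
\pa S_-(\Psi z)\,\pa h=\pa d-\{\pa S_-(\Psi z)-\pa S_-(\Phi z)\}\,\pa\Phi .
\]
By Lemma \ref{lem:deriv}(4), the matrix in braces has Frobenius norm $\lesssim|h|$. Hence $\|\pa h\|_F\lesssim\eta$.
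\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:error}(i)]
By \eqref{tame} and invariance, the points $\Phi_{n\eps}(z^{(0)})$, $n<L$, exist and are tame with probability at least $1-Ls$. Let $e_n$ be the error after $n$ steps. While $e_n\le r$, Proposition \ref{prop:local} and (b) show that the next step is defined and that
\[
e_{n+1}\le(1+\Lambda^C\eps)e_n+\Lambda^C\eta .
\]
If $\Lambda^CT\le1$, induction gives $e_n\lesssim n\eta\le T\eps^2\sqrt D$. This stays below $r$ when $C_0$ is large.
\end{proof}

\section{Acceptance Ratio with Volume Correction}\label{app:accept}

\begin{proof}[Proof of Theorem \ref{thm:error}(ii)]
\emph{One step.} We apply Lemma \ref{lem:two} to $\mu$, to the set of tame states, and to $F_\lambda=\Phi+\lambda h$. Let $\Lambda^C\eta$ be the bound on $|h|_1$ in Proposition \ref{prop:local}, and put $\ell=r/(10\Lambda^C\eta)$. For large $C_0$ we have $\ell\ge1$. On the ball of radius $r$ about any tame state we also have $\|\pa\Phi-I\|_\op\le\frac14$, and $|\lambda h|_1\le r/10$ for $|\lambda|\le\ell$.

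We first check injectivity. Suppose that $F_\lambda z=F_\lambda\tilde z$ for tame $z$ and $\tilde z$. The position of the common image is within seminorm distance $\frac14$ of both initial positions, so the two frozen norms agree within a factor $2$. Hence $|\Phi\tilde z-\Phi z|\le3r/10$ in the norm at $z$. The image under $\Phi$ of the ball of radius $r$ about $z$ contains the ball of radius $r/2$ about $\Phi z$. Since $\Phi$ is injective, $\tilde z$ lies in the ball about $z$. There $\|\pa F_\lambda-I\|_\op\le\frac12$, so $\tilde z=z$.

We have $\delta_0=0$ because $\Phi$ preserves $\mu$, and $\delta_1=\Delta_1$. Also
\[
\delta_\lambda''=(\pa^2{\bf E}\circ F_\lambda)[h,h]+\tr\big([(\pa F_\lambda)^{-1}\pa h]^2\big),
\]
where
\[
\pa^2{\bf E}[e,e]=\pa^2(U-\tfrac12\log\det G)[e_\theta,e_\theta]+\tfrac12\pa^2G[e_\theta,e_\theta](v,v)+2\pa G[e_\theta](v,e_v)+|e_v|^2 .
\]
Since $\rho(F_\lambda z)\le3$, \eqref{mixed} and Lemma \ref{lem:logdet} show that this Hessian has operator norm $\lesssim1$. Therefore
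\[
|\delta''_\lambda|\lesssim|h|^2+\|\pa h\|_F^2\le\ell^{-2}.
\]
Take $\beta=\log(20/s)$ in Lemma \ref{lem:two}. With \eqref{tame}, we obtain a set $\mathcal G$ of tame states such that
\[
\mu(\mathcal G^c)\le s/5,\qquad|\Delta_1|\le\Lambda^C\eta\quad\text{on }\mathcal G .
\]

\emph{Several steps.} Let $\mathcal G_n$ be the set of initial states with $z^{(0)},\dots,z^{(n-1)}\in\mathcal G$. For $n\le L$, the map $\Psi^n$ is defined on $\mathcal G_n$, and it is injective by reversibility. Since $\Delta_n=\sum_{j<n}\Delta_1(z^{(j)})$, we have $|\Delta_n|\le\Lambda^Cn\eta\le1$ on $\mathcal G_n$. A change of variables gives
\[
\mu(\mathcal G_n\setminus\mathcal G_{n+1})\le3\int_{\mathcal G_n\setminus\mathcal G_{n+1}}e^{-\Delta_n}d\mu\le3\mu(\mathcal G^c)\le s .
\]
Thus $\mu(\mathcal G_L)\ge1-Ls$, and on $\mathcal G_L$ we have $|\Delta_L|\le\Lambda^CL\eta=\Lambda^CT\eps^2\sqrt D$.
\end{proof}

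\section{Derivation of the Mixing Time}\label{app:mix}

\subsection{Sensitivity of the Proposal}

Let $\rho^*(z)=\max_{n\le L}\rho(z^{(n)})$, with $\rho^*=\infty$ if a step is undefined. Let $\mathcal K=\{\rho^*\le4\}$, and write $\vartheta(z)=\theta^{(L)}$ for the proposal. Along a trajectory from $\mathcal K$, the matrices in \eqref{jac} are within $\frac12$ of the identity, and each position increment has seminorm $\lesssim\eps$. By (b) and induction on $n$, a state that is a limit of points of $\mathcal K$ has all its steps defined and belongs to $\mathcal K$. So $\mathcal K$ is closed in $\Theta\times\R^D$, and the cutoff
\[
\zeta=\min\{1,\max\{0,4-\rho^*\}\}
\]
is locally Lipschitz. It vanishes outside $\mathcal K$, and by Proposition \ref{prop:local} it equals $1$ on $\mathcal G_L$.

Fix $z\in\mathcal K$. Its trajectory moves by $\lesssim T$ in the seminorm, so we freeze the norms at $z$. Regard $y_n=S_+(z^{(n)})=(\theta^{(n)},w_n)$ as a function of the initial state. With a local inverse of $S_-$, \eqref{fact} gives
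\[
z^{(n+1)}=S_-^{-1}Ay_n,\qquad y_{n+1}=y_n+F_n(y_n),\qquad F_n=A-\id+(S_+-S_-)\circ S_-^{-1}\circ A .
\]
The chain rule gives $\jet{f_1\circ f_2}\le\jet{f_1}(\jet{f_2}+\jet{f_2}^2)$. With $J=(\pa S_-)^{-1}$, we also have $\pa^2(S_-^{-1})[e,\cdot]=-J\,\pa^2S_-[Je,J\,\cdot\,]$. So Lemma \ref{lem:deriv}(4) yields $\jet{F_n}\lesssim\eps$. The numbers $d_n=\jet{y_n-\id}$ therefore satisfy
\[
d_0\lesssim\gamma,\qquad d_{n+1}\le d_n+\Lambda^C\eps(1+d_n)^2 .
\]
For large $C_0$ and $C_1$, it follows that $d_n\le\frac12$ for all $n\le L$.

We now fix $C_0\ge C_1$ so that all the requirements above hold, including the condition of Theorem \ref{thm:error}(ii) for $T\le1$. Take $\eps$ and $L$ as in Theorem \ref{thm:mix}. Then $T\gtrsim1$ and $L\lesssim D^{1/4}$. Since $\vartheta=\theta+\eps\sum_{n<L}w_n$, we have $\|\pa_v\vartheta-TI\|_\op\le T/2$. Consequently, on $\mathcal K$,
\begin{equation}\label{sens}
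\|(\pa_v\vartheta)^{-1}\|_\op\lesssim1,\qquad\jet\vartheta\lesssim1,\qquad|\nabla\zeta|\lesssim1\ \text{ almost everywhere}.
\end{equation}
The last bound uses $\|\pa z^{(n)}\|_\op\lesssim1$ and Lemma \ref{lem:deriv}(1).

\subsection{A Variance Inequality}

\begin{prop}\label{prop:var}
Let $\theta\sim\pi$, and let $\theta^+\sim P(\theta,\cdot)$. For all measurable $f,f_0:\Theta\to[-1,1]$,
\[
\Var_\pi f_0\lesssim(1+C_P)\big\{\E(f(\theta^+)-f_0(\theta))^2+Ls\big\}.
\]
\end{prop}

\begin{proof}
Assume first that $f$ is smooth. Let $\E_\theta$ denote expectation over $v$ given $\theta$, and set
\[
\hat f(\theta)=\E_\theta[\zeta f(\vartheta)],\qquad\mathcal I(\theta)=\E_\theta[1_{\mathcal K}(f(\vartheta)-f_0(\theta))^2],\qquad p(\theta)=\E_\theta1_{\{\zeta<1\}} .
\]
Velocities in $\mathcal K$ are locally bounded, so $\hat f$ is bounded and locally Lipschitz. Also $\int p\,d\pi\le Ls$ and $|\hat f-f_0|\le\sqrt{\mathcal I}+p$.

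Fix $\theta$ such that $\zeta$ is differentiable at $(\theta,v)$ for almost every $v$. Almost every $\theta$ has this property. For a unit vector $e$, define
\[
\xi=-(\pa_v\vartheta)^{-1}\pa_\theta\vartheta[e],\qquad\text{so that}\quad\pa\vartheta[(e,\xi)]=0 .
\]
Differentiating the last identity in $v$ gives $\pa_v\vartheta\,\pa_v\xi=-\pa^2\vartheta[(e,\xi),(0,\cdot)]$. By \eqref{sens}, $|\xi|+\|\pa_v\xi\|_F\lesssim1$ on $\mathcal K$.

The derivative of $f(\vartheta)$ in the position direction $e$ equals $-\xi\cdot\nabla_v[f(\vartheta)]$. Integrating by parts in $v$, we obtain
\[
\pa\hat f[e]=\E_\theta[f(\vartheta)Z],\qquad Z=\pa_\theta\zeta[e]+\zeta\,\sigma\cdot e+\dv_v(\zeta\xi)-v\cdot\zeta\xi ,
\]
where $\sigma$ is the score from \eqref{cov}. The weight $Z$ vanishes outside $\mathcal K$. For a compactly supported Lipschitz field $Y$, Gaussian integration by parts shows that $\dv Y-g\cdot Y$ has mean zero and
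\[
\E(\dv Y-g\cdot Y)^2=\E|Y|^2+\E\tr[(\pa Y)^2]\le\E|Y|^2+\E\|\pa Y\|_F^2 .
\]
With $Y=\zeta\xi$, this gives $\E_\theta Z^2\lesssim1$. It also gives $\E_\theta Z=\E_\theta[\pa_\theta\zeta[e]+(\zeta-1)\sigma\cdot e]$. The integrand vanishes almost everywhere on $\{\zeta=1\}$, so $|\E_\theta Z|\lesssim\sqrt p$.

Write $f(\vartheta)=\{f(\vartheta)-f_0(\theta)\}+f_0(\theta)$ and apply the Cauchy--Schwarz inequality. As $e$ is arbitrary, we get $|\nabla\hat f|^2\lesssim\mathcal I+p$. By \eqref{poincare},
\[
\Var_\pi f_0\le2\int(\hat f-f_0)^2d\pi+2\Var_\pi\hat f\lesssim(1+C_P)\Big(\int\mathcal I\,d\pi+Ls\Big).
\]
The resulting bound on $\Var_\pi f_0$ extends to measurable $f$, by approximation in $L^2$ of the image of $\mu|_{\mathcal K}$ under $\vartheta$. Finally, on $\mathcal G_L$ the proposal is accepted with probability at least $\frac13$. Hence
\[
\int\mathcal I\,d\pi\le3\,\E(f(\theta^+)-f_0(\theta))^2+4Ls .\qedhere
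\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mix}]
By reversibility, the density of $\pi_0P^n$ with respect to $\pi$ is $u_n=P^n(d\pi_0/d\pi)$, and $0\le u_n\le M$. Put $V_n=\Var_\pi u_n$, so that $V_0\le M$. Since $u_{n+1}(\theta)$ is the conditional mean of $u_n(\theta^+)$,
\[
\E(u_n(\theta^+)-u_{n+1}(\theta))^2=V_n-V_{n+1}.
\]
Apply Proposition \ref{prop:var} to $f=u_n/M$ and $f_0=u_{n+1}/M$. For some $K_0\lesssim1+C_P$, it gives $V_{n+1}\le K_0(V_n-V_{n+1}+M^2Ls)$. Rearranging and iterating,
\[
V_n\le M\Big(1-\frac1{K_0+1}\Big)^n+K_0M^2Ls .
\]
As $L\lesssim D^{1/4}$, this proves the first assertion.

For the second, take $s=\{\delta/(2DWM(1+C_P))\}^{C'}$. If the universal constant $C'$ is large enough, then $KD^{1/4}M^2s\le\delta/2$. So $n=\lceil K\log(2M/\delta)\rceil$ iterations suffice, and $nL$ is bounded by \eqref{cost}.
\end{proof}

\section{Derivation of the Lower Bound}

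\begin{proof}[Proof of Proposition \ref{prop:lower}]
The model is regular with the zero seminorm. Here \eqref{scheme} is the leapfrog method, which conserves $|v|^2+(1-\eps^2/4)|\theta|^2$. Therefore $\Delta_L=\frac{\eps^2}8(|\theta^{(L)}|^2-|\theta|^2)$. The measure $\min\{1,e^{-\Delta_L}\}\mu$ is invariant under reversal of the trajectory, and reversal changes the sign of $\Delta_L$. Thus
\begin{equation}\label{accsq}
\E[\min\{1,e^{-\Delta_L}\}\Delta_L^2]=2\,\E[e^{-\Delta_L}\Delta_L^2;\ \Delta_L>0]\le C .
\end{equation}

Obtain $f_1$ and $f_2$ from $\theta_1$ and $(|\theta|^2-D)/\sqrt D$ by truncating to $[-1,1]$, centering and halving. Then $|f_j|\le1$. Their variances are bounded below uniformly in $D$, by the central limit theorem in the case of $f_2$. Let
\[
\beta_j=\frac{\E(f_j(\theta^+)-f_j(\theta))^2}{2\Var_\pi f_j}\le2 .
\]
By \eqref{accsq}, $\beta_2\le C/(\eps^4D)$. If $T\le1$, the first coordinate moves by at most $CT(|\theta_1|+|v_1|)$. So $\beta_1\le C\min\{1,T^2\}$ for every $T$.

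Choose $j$ with the smaller $\beta_j$, and let $\pi_0=(1+f_j)\pi$. The spectral theorem and Jensen's inequality give
\[
\chi^2(\pi_0P^n\,\|\,\pi)\ge(1-\beta_j)^{2n}\Var_\pi f_j .
\]
If the left side is at most $\frac14\Var_\pi f_j$, then $n\beta_j\ge\frac12$, and so $n\ge c\max\{1,T^{-2},\eps^4D\}$. Taking the geometric mean of these three bounds with weights $\frac14,\frac12,\frac14$ gives $n\ge c\,\eps D^{1/4}/T=cD^{1/4}/L$.
\end{proof}

\section{Regularity of the Models}\label{app:models}

We check Definition \ref{def:reg} up to the scale $R$ introduced in Section \ref{sec:error}. Three of the models satisfy $G\succeq\sum_{i\le N}\omega_ix_ix_i\tp$ with weights $\omega_i(\theta)>0$. For these we use
\[
\|u\|=\max_i\kappa_i|x_i\tp u|,\qquad\text{where }\kappa_i(\theta)>0\text{ and }\kappa_i^2\,x_i\tp G^{-1}x_i\le1 .
\]
Then (a) holds with $W^2=C\log(2N)$.

Suppose that $\mathcal T=\sum_it_ix_i^{\otimes m}$ with $|t_i|\le K\omega_i\kappa_i^{m-2}$. The Cauchy--Schwarz inequality gives \eqref{mixed} with a factor $K$. For \eqref{frob}, take coordinates with $G=I$ and put $y_i=\sqrt{\omega_i}\,x_i$, so that $\sum_iy_iy_i\tp\preceq I$ and $|y_i|^2\le\omega_i/\kappa_i^2$. We have $\mathcal T(\cdot,\cdot,u_3,\dots,u_m)=\sum_i\alpha_iy_iy_i\tp$, with $|\alpha_i|\le K\kappa_i|x_i\tp u_3|\prod_{j\ge4}\|u_j\|$. The squared Frobenius norm of this matrix is
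\[
\sum_{i,j}\alpha_i\alpha_j(y_i\tp y_j)^2\le\sum_{i,j}\alpha_i^2(y_i\tp y_j)^2\le\sum_i\alpha_i^2|y_i|^2\le K^2|u_3|^2\prod_{j\ge4}\|u_j\|^2 .
\]
So \eqref{frob} also holds with a factor $K$.

We will use the inequality of \citet{bl76}: if $\Theta$ is convex and $G=\nabla^2U\succ0$, then \eqref{poincare} holds with $C_P=1$.

\paragraph{Logistic regression.}
Here $\omega_i=\omega(x_i\tp\theta)$ with $\omega(t)=e^t/(1+e^t)^2$, and $|\omega^{(k)}|\le C\omega$ for $k\le4$. Since $G^{-1}\preceq\Sigma$, we may take $\kappa_i=1/\tau$. The computation above gives (c) with $R=C\tau$. The seminorm is constant, and $\log\omega_i$ changes by at most $\tau\|u\|$, which gives (b). After rescaling, $C_P\le C\tau^2$.

\paragraph{Gaussian graphical models.}
Put $\hat u=Q(\theta)^{-1/2}Q(u)Q(\theta)^{-1/2}$, so that $|u|^2=\frac\nu2\|\hat u\|_F^2$, and let $\|u\|=\|\hat u\|_\op\le|u|$. The matrix $\hat g$ is $\sqrt{2/\nu}$ times an orthogonal projection of a standard Gaussian symmetric matrix. By \eqref{contract}, $\E\|g\|^2\le Cp/\nu\le C$. Condition (b), with a universal $R$, follows from
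\[
(1-\|u\|)Q(\theta)\preceq Q(\theta+u)\preceq(1+\|u\|)Q(\theta).
\]
Each tensor in (c) is a signed sum of boundedly many terms $\frac\nu2\tr(\hat u_{i_1}\cdots\hat u_{i_m})$, so \eqref{mixed} follows from H\"older's inequality for traces. For fixed matrices $J_1$ and $J_2$, the form $(u_1,u_2)\mapsto\frac\nu2\tr(J_1\hat u_1J_2\hat u_2)$ has Frobenius norm at most $\|J_1\|_F\|J_2\|_F$. When $J_1$ and $J_2$ are products of the remaining factors, this is at most
\[
\sqrt p\,\|\hat u_3\|_F\prod_{j\ge4}\|u_j\|\le\sqrt2\,|u_3|\prod_{j\ge4}\|u_j\| ,
\]
which gives \eqref{frob}. Thus $R$, $W$ and $C_P$ are bounded by universal constants.

\paragraph{Polytopes.}
Take $\kappa_i=1/l_i$ and $\omega_i=\kappa_i^2$. The coefficients of $\pa^kG$ are $(k+1)!\,\omega_i\kappa_i^k$, and each $l_i$ changes by a factor between $1-\|u\|$ and $1+\|u\|$. So (b) and (c) hold with $R=4$.

For points in the order $p_1,\theta,\theta',p_2$ on a chord with endpoints $p_1$ and $p_2$, the cross-ratio distance is
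\[
d_\times(\theta,\theta')=\frac{|\theta-\theta'|\,|p_1-p_2|}{|p_1-\theta|\,|\theta'-p_2|}\ \ge\ \|\theta'-\theta\|_\theta\ \ge\ \frac{|\theta'-\theta|_\theta}{\sqrt N}.
\]
\citet{lv07} proved that $\pi(\mathcal A_3)\ge d_\times(\mathcal A_1,\mathcal A_2)\pi(\mathcal A_1)\pi(\mathcal A_2)$ for every log-concave $\pi$ on a convex body and every measurable partition into $\mathcal A_1,\mathcal A_2,\mathcal A_3$. The Cheeger constant in the metric $G$ is therefore at least $c/\sqrt N$, and Cheeger's inequality gives $C_P\le CN$.

\paragraph{Cauchy products.}
Let $x_i$ be the coordinate vectors, $\kappa_i=(1+\theta_i^2)^{-1/2}$ and $\omega_i=\kappa_i^2$. The $k$th derivatives of $\omega_i$ and of $\log(1+\theta_i^2)$ are bounded by $C\kappa_i^{k+2}$ and $C\kappa_i^k$, and $1/\kappa_i$ is $1$-Lipschitz. So (b) and (c) hold with a universal $R$. In the coordinates $t_i=\operatorname{arsinh}\theta_i$, the metric is Euclidean and each factor has a log-concave density proportional to $1/\cosh t_i$. This one-dimensional law has a finite Poincar\'e constant, and tensorization gives $C_P\le C$.

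\end{document}
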